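# On the Rate Profiles of Symmetric Codes under Arbitrary Coordinate Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any binary linear code of length $n=2^m$ can be decoded by successive cancellation once its coordinates are put in order. The order determines the rate profile, that is, the number of information bits met in the first $i$ steps. Reed-Muller and extended BCH (eBCH) codes have unfavorable profiles in the standard order. We ask whether another of the $n!$ orders, possibly with another kernel, can repair this.

For Reed-Muller codes and Arıkan's kernel, we prove that the standard order minimizes the profile at every step, and we find all orders that do so. For affine-invariant codes of rate bounded away from zero, we show that asymptotically at least half of the information bits fall in the first half of the schedule, for every order and every kernel of size $2^s$ with $s=o(\sqrt m)$. The range extends to $s=o(m/\log m)$ for eBCH codes and to $s=o(m)$ for Reed-Muller codes. The last range is sharp: at rate $1/2$ and $s/m\to\theta<1$, the smallest possible fraction tends to $\frac1\pi\arccos\sqrt\theta$.

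With Arıkan's kernel, list and permutation decoding of these codes therefore need exponential complexity on every noisy binary memoryless symmetric channel, whichever orders are fixed in advance.

**Index Terms:** Reed-Muller codes, BCH codes, Polar codes, Coordinate ordering, List decoding, Permutation decoding.

## I. Introduction

Successive cancellation (SC) decoding [2] and its list version (SCL) [3], [4] were designed for polar and Reed-Muller (RM) codes, but they apply more widely. Every binary linear code of length $n=2^m$ becomes a polar code with dynamic frozen bits once its coordinates are ordered [5]. The order decides which inputs of the polar transform carry information. A good order postpones these inputs, because the decoder meets the worst synthetic channels first.

Ivanov and Urbanke [1] found that symmetry is an obstacle. They call a code fully symmetric if all its partial derivatives have the same dimension. At a fixed rate, such a code has asymptotically at least half of its information bits in the first half of the schedule. This forces exponential lists when the rate exceeds the capacity of the channel $W^{(-)}$. RM and eBCH codes are fully symmetric. However, the decoder in [1] begins by adding the coordinates $\mathbf x$ and $\mathbf x+\mathbf b$, which accounts for only $n-1$ of the $(n-1)!!$ possible pairings. The restriction matters: Example 1 gives fully symmetric codes that become polar codes after a reordering.

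Other orders are used in practice. Lin, Huang, Shieh and Chen search for them by brute force [6], and by simulated annealing together with modified kernels [7]. The closest result we know that holds for all orders is due to Ye et al. [8]. It concerns extended Reed-Solomon codes and relies on their MDS property. There is also a classical counterpart for trellises: Kasami, Takata, Fujiwara and Lin [9] used Wei's weight hierarchy [10] to show that the standard order minimizes the state complexity of RM codes. That theorem is about subcodes with a prescribed support. SC decoding instead involves subcodes that satisfy prescribed parity checks.

In this paper, we bound the rate profile over all orders. For RM codes and Arıkan's kernel we find the exact minimum at every step and every length, together with the orders attaining all these minima (Propositions 2 and 3). For arbitrary kernels of size $2^s$ we prove a bound for all affine-invariant codes (Proposition 4). For RM codes we determine the optimum over all such kernels and all orders within $O(n/\sqrt m)$, at the steps divisible by $n/2^s$ (Proposition 5). With Arıkan's kernel, the exponential lower bound of [1] then extends, for affine-invariant codes, to all orders fixed in advance, all positive rates and all noisy symmetric channels (Corollary 3).

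The proofs multiply codewords by univariate polynomials of small degree. Such a polynomial can take any values on a small block of coordinates, wherever the block lies, yet it hardly enlarges the code. Products with an auxiliary code are familiar from error-correcting pairs [11]. Comparing an RM code with a slightly larger code is central to [12].

## II. Background

Write $[n]=\{0,\dots,n-1\}$, where $n=2^m$ throughout. An integer $d\in[n]$ has binary digits $d_0,\dots,d_{m-1}$, and $\operatorname{wt}(d)$ is their sum. We put $\binom m{\le r}=\sum_{i\le r}\binom mi$, which is zero for $r<0$. Words are functions on $\mathbb F_2^m$, and $D_{\mathbf b}f(\mathbf x)=f(\mathbf x+\mathbf b)+f(\mathbf x)$. The code $\mathrm{RM}(r,m)$ is spanned by the monomials $x^v=\prod_t x_t^{v_t}$ with $\operatorname{wt}(v)\le r$. A code $\mathcal C$ is binary and linear, with dimension $k$ and rate $R=k/n$.

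### A. Orderings and rate profiles

An *ordering* is a bijection $\pi:[n]\to\mathbb F_2^m$. The *standard* ordering sends an integer to its binary expansion. Given an invertible binary matrix $\mathbf T$, define the inputs $\mathbf u$ of a word $f$ by
$$(f(\pi(0)),\dots,f(\pi(n-1)))=\mathbf u\mathbf T .$$
The decoder estimates $u_{n-1},u_{n-2},\dots,u_0$ in turn. Let $V_j$ be the space of words with $u_v=0$ for all $v\ge j$. After $i$ steps, a decoding path is a coset of $V_{n-i}$.

**Definition 1.** The *rate profile* of $\mathcal C$ under $\pi$ is
$$k_\pi(i)=k-\dim(\mathcal C\cap V_{n-i}),\qquad 0\le i\le n .$$

We call $v$ an *information position* if $\mathcal C\cap V_{v+1}\ne\mathcal C\cap V_v$. At any other position, $u_v$ is a linear function on $\mathcal C$ of the inputs decoded earlier. Thus $k_\pi(i)$ counts the information bits in the first $i$ steps, and there are $2^{k_\pi(i)}$ valid paths of length $i$.

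Unless stated otherwise, $\mathbf T$ is Arıkan's transform in the form $\mathbf A_m=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)^{\otimes m}$. Its row $v$ lists the values of $x^v$ in the standard order. The span $\mathcal P^m_j$ of its first $j$ rows satisfies
$$
\mathcal P_j^m=\begin{cases}\{(\mathbf c\,|\,\mathbf c):\ \mathbf c\in\mathcal P_j^{m-1}\},&j\le n/2,\\[2pt]
\{(\mathbf c\,|\,\mathbf c'):\ \mathbf c+\mathbf c'\in\mathcal P_{j-n/2}^{m-1}\},&j\ge n/2.\end{cases}\tag{1}
$$
In particular, $k_\pi(n/2)$ is the dimension of the code obtained by adding paired coordinates. In the standard order this code is a partial derivative.

**Example 1.** Polar codes are invariant under lower triangular affine maps [13], including $\mathbf x\mapsto\mathbf x+x_0\mathbf e_t$ for $t\ge1$. Their derivatives in the directions $\mathbf e_0,\mathbf e_0+\mathbf e_1,\dots,\mathbf e_0+\mathbf e_{m-1}$ therefore have equal dimensions. Taking these directions as a new basis gives a fully symmetric code, and undoing the change of basis recovers the polar code. Hence full symmetry alone does not rule out a good ordering.

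### B. Affine-invariant codes

Identify $\mathbb F_2^m$ with the field $\mathbb F_n$, and let $\mathbb K$ be its algebraic closure. Passing from binary spaces to their $\mathbb K$-spans preserves the dimensions of sums and intersections. We do this in all dimension arguments without changing notation. Since $\mathbb K$ is infinite, finitely many nonzero multivariate polynomials over $\mathbb K$ have a common point at which none vanishes.

The functions $z^d$, $d\in[n]$, form a basis of the space of functions $\mathbb F_n\to\mathbb K$. For $\Delta\subseteq[n]$, let $\langle\Delta\rangle$ be the span of $\{z^d:d\in\Delta\}$. Call $\Delta$ a *down-set* if it is closed under changing a digit from 1 to 0. In that case $\langle\Delta\rangle$ is invariant under translations, by Lucas' theorem.

A code is *affine-invariant* if it is invariant under all maps $z\mapsto az+c$ with $a,c\in\mathbb F_n$, $a\ne0$. We use the following classical facts [14], [15].

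- The $\mathbb K$-span of an affine-invariant code is $\langle\Delta\rangle$, where $\Delta$ is a down-set closed under cyclic rotation of the $m$ digits.
- For $\mathrm{RM}(r,m)$, we have $\Delta=\{d:\operatorname{wt}(d)\le r\}$.
- The eBCH code with checks $\sum_z f(z)z^e=0$, $0\le e<\delta$, is affine-invariant. Its set $\Delta$ consists of the $d$ whose rotations are all smaller than $n-\delta$.

### C. Decoding efficiency

Let $W$ be a binary memoryless symmetric (BMS) channel. The SCL decoder gives each valid path the metric $\sum_f W^n(\mathbf y|f)$, where $f$ runs over the coset, and keeps the $L$ best paths at each step. Ties are broken without further use of $\mathbf y$. Put
$$Q(y)=\tfrac12\big(W(y|0)+W(y|1)\big),\qquad W(y|c)=Q(y)\big(1+(-1)^c\tau(y)\big),\qquad \eta=\mathbb E_Q\,\tau^2 .$$
Then $\mathbb E_Q\tau=0$, and $\eta<1$ whenever $I(W)<1$. The next statement is a second-moment form of the strong converse (cf. [16]).

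**Proposition 1.** *For any $\mathbf T$, $\pi$ and $i$, the probability $p$ that the path of a uniformly chosen codeword survives $i$ steps satisfies*
$$p^2\le L\,2^{-k_\pi(i)}\sum_{\mathbf h\in V_{n-i}^\perp}\eta^{\operatorname{wt}(\mathbf h)} .$$

*Proof.* Let $V=V_{n-i}$. By channel symmetry, adding an element of $V$ to the transmitted word does not change the joint law of the metrics used in the first $i$ steps. We may therefore assume that this word is uniform on $\mathcal C+V$. Given its coset $f+V$, the output has density
$$\Lambda_f(\mathbf y)=\sum_{\mathbf h\in V^\perp}(-1)^{\mathbf h\cdot f}\prod_{z:\,h_z=1}\tau(y_z)$$
with respect to $Q^n$. The summands are orthogonal, so $\mathbb E_{Q^n}\Lambda_f^2=\sum_{\mathbf h\in V^\perp}\eta^{\operatorname{wt}(\mathbf h)}$. Summing over the valid cosets,
$$p=2^{-k_\pi(i)}\sum_{f+V}\mathbb E_{Q^n}\big[\Lambda_f\cdot\mathbf 1\{f+V\text{ is in the list}\}\big].$$
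At most $L$ indicators are nonzero for each $\mathbf y$. The Cauchy-Schwarz inequality gives the claim. ∎

The sum over $V_{n-i}^\perp$ does not depend on $\pi$, so the ordering enters this bound only through the profile. The same is true of the design criterion of Coşkun and Pfister [17, eq. (6a)]. It equals $k_\pi(i)$ minus the total capacity of the first $i$ synthetic channels.

## III. Reed-Muller codes

In this section $\mathbf T=\mathbf A_m$. Let
$$h_r(j)=|\{v\in[j]:\operatorname{wt}(v)\le r\}| .$$
In the standard order, both $\mathrm{RM}(r,m)$ and $V_j$ are spanned by monomials, and their intersection has dimension $h_r(j)$.

**Proposition 2.** *For every ordering and all $0\le j\le n$,*
$$\dim\big(\mathrm{RM}(r,m)\cap V_j\big)\le h_r(j).\tag{2}$$
*Hence the standard ordering minimizes $k_\pi(i)$ for all $i$ simultaneously.*

**Definition 2.** An ordering is a *coset ordering* if, for each $0\le t\le m$, the sets $\{\pi(p):p\equiv y\pmod{2^{m-t}}\}$, $y\in[2^{m-t}]$, are the cosets of one $t$-dimensional subspace.

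**Proposition 3.** *Let $1\le r\le m-2$. Equality holds in (2) at $j=n/2$ if and only if the sum $\pi(p)+\pi(p+n/2)$ does not depend on $p\in[n/2]$. It holds for all $j$ if and only if $\pi$ is a coset ordering.*

For the other values of $r$, the code is invariant under all permutations. As an illustration, adding the coordinates of $\mathrm{RM}(4,9)$ in pairs always gives a code of dimension at least 93. Exactly 511 of the $511!!$ pairings attain this value.

**Corollary 1.** *Let $1\le r\le m-2$ and $d_{\min}=2^{m-r}$. Under a coset ordering, SC decoding of $\mathrm{RM}(r,m)$ corrects every pattern of $d_{\min}-1$ erasures. Under any other ordering, some pattern of $d_{\min}/2$ erasures leaves an information bit undetermined at its decoding step.*

*Proof.* Given the inputs decoded earlier, $u_v$ is undetermined exactly when the erasures cover the support of a word in $V_{v+1}\setminus V_v$. By (1) and induction, the least weight of such a word is $2^{m-\operatorname{wt}(v)}$. Under a coset ordering, the information positions are those with $\operatorname{wt}(v)\le r$. Under any other ordering they form a different set of the same size, so one of them has weight at least $r+1$. ∎

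### A. Proof of Proposition 2

For $0\le t\le m$ and any integer $r$, define
$$\mathcal R_{t,r}=\big\langle\{d\in[n]:\operatorname{wt}(\lfloor d/2^t\rfloor)\le r\}\big\rangle .$$
Then $\mathcal R_{0,r}=\mathrm{RM}(r,m)$ and $\dim\mathcal R_{t,r}=2^th_r(2^{m-t})$.

**Lemma 1.** *If $t<m$ and $p\in\mathbb K[z]$ has degree at most $2^t$, then*
$$p\,\mathcal R_{t,r}\subseteq\mathcal R_{t+1,r},\qquad p\,\mathcal R_{t+1,r-1}\subseteq\mathcal R_{t,r}.$$

*Proof.* If $r\ge m-t$, both right-hand sides are the whole space, so assume $r<m-t$. Take a basis function $z^d$ of either space being multiplied, and let $w=\lfloor d/2^t\rfloor$. In both cases $\operatorname{wt}(w)\le r$, and hence $w+1<2^{m-t}$. For $0\le e\le2^t$ we thus have $d+e<n$, and $w'=\lfloor(d+e)/2^t\rfloor$ is $w$ or $w+1$.

If $w$ is odd, then $\operatorname{wt}(w')\le\operatorname{wt}(w)\le r$, which suffices for both inclusions. If $w$ is even, then $\lfloor w'/2\rfloor=w/2$. In the first case this gives $\operatorname{wt}(\lfloor w'/2\rfloor)\le r$. In the second it gives $\operatorname{wt}(w')\le\operatorname{wt}(w/2)+1\le r$. ∎

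**Example 2.** Let $U=\mathrm{RM}(r,m)\cap V_{n/2}$ be the subcode that is constant on each pair. The function $z$ takes two different values on each pair, so $U\cap zU=0$. By Lemma 1, $U\oplus zU\subseteq\mathcal R_{1,r}$, and hence $\dim U\le\binom{m-1}{\le r}$. This is (2) for $j=n/2$.

To iterate this argument, we replace coordinates by blocks. Let $N=2^{m-t}$. Take any partition of $\mathbb F_n$ into blocks $B_0,\dots,B_{N-1}$ of size $2^t$, and any linear isomorphisms $\phi_y:\mathbb K^{B_y}\to\mathbb K^{2^t}$. Let $\Phi(f)$ be the $2^t\times N$ matrix whose column $y$ is $\phi_y(f|_{B_y})$. For $0\le j\le N$, we call
$$V=\{f:\text{ every row of }\Phi(f)\text{ lies in }\mathcal P_j^{m-t}\}$$
a *$(t,j)$-space*. We claim that every $(t,j)$-space satisfies
$$\dim(\mathcal R_{t,r}\cap V)\le2^th_r(j)\quad\text{for all }r.\tag{3}$$
Each $V_j$ is a $(0,j)$-space, so (3) implies (2).

We use downward induction on $t$. For $t=m$, the space $V$ is zero if $j=0$ and is the whole space if $j=1$. In both cases (3) is an equality.

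Now let $t<m$. Split $\Phi=(\Phi'\,|\,\Phi'')$ into halves. For $y\in[N/2]$, let $B'_y=B_y\cup B_{y+N/2}$ and
$$G_y=\{f\in\mathbb K^{B'_y}:\ \phi_y(f|_{B_y})=\phi_{y+N/2}(f|_{B_{y+N/2}})\}.$$
Restriction to either half of $B'_y$ is an isomorphism from $G_y$. We need polynomials $p,q$ of degree at most $2^t$ such that, for every $y$, both maps
$$
\begin{aligned}
G_y^2&\to\mathbb K^{B'_y},&(g,g')&\mapsto pg+qg',\\
\mathbb K^{B'_y}&\to(\mathbb K^{B'_y}/G_y)^2,&f&\mapsto(pf,qf)
\end{aligned}\tag{4}
$$
are isomorphisms. For a single $y$, it suffices to take $p$ with root set $B_{y+N/2}$ and $q$ with root set $B_y$. The determinants of the maps (4) are therefore nonzero polynomials in the coefficients of $p$ and $q$. Hence one choice works for all $y$.

*Case $j\le N/2$.* Every $f$ has a unique expression $pg+qg'$ with $g,g'\in\bigoplus_yG_y$. Let $\Psi(f)$ be $\Phi'(g)$ stacked on $\Phi'(g')$. By the first map in (4), column $y$ of $\Psi(f)$ is an isomorphic image of $f|_{B'_y}$. So $\Psi$ defines a $(t+1,j)$-space $V'$, and (1) shows that $V'=pV\oplus qV$.

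By Lemma 1, the map $(g,g')\mapsto pg+qg'$ embeds $(\mathcal R_{t,r}\cap V)^2$ in $\mathcal R_{t+1,r}\cap V'$. The induction hypothesis gives $2\dim(\mathcal R_{t,r}\cap V)\le2^{t+1}h_r(j)$.

*Case $j>N/2$.* Put $\Sigma=\Phi'+\Phi''$, and let $\Psi(f)$ be $\Sigma(pf)$ stacked on $\Sigma(qf)$. By the second map in (4), $\Psi$ defines a $(t+1,j-N/2)$-space $V'$. By (1),
$$V'=\{f:pf\in V,\ qf\in V\}.$$
Lemma 1 now shows that $f\mapsto(pf,qf)$ induces an embedding
$$\mathcal R_{t+1,r-1}/(\mathcal R_{t+1,r-1}\cap V')\ \hookrightarrow\ \big(\mathcal R_{t,r}/(\mathcal R_{t,r}\cap V)\big)^2 .$$
By induction, the left-hand side has dimension at least
$$2^{t+1}\big(h_{r-1}(N/2)-h_{r-1}(j-N/2)\big)=2^{t+1}\big(h_r(N)-h_r(j)\big).$$
The right-hand side has dimension $2^{t+1}h_r(N)-2\dim(\mathcal R_{t,r}\cap V)$. This proves (3). ∎

### B. Proof of Proposition 3

Let $\sigma$ be the involution of $\mathbb F_2^m$ that exchanges $\pi(p)$ and $\pi(p+n/2)$. Write $X=\mathrm{RM}(r,m)$ and $U=\{f\in X:f\circ\sigma=f\}$. If $\sigma$ is a translation, then $U$ is a copy of $\mathrm{RM}(r,m-1)$, and equality holds at $j=n/2$.

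Conversely, suppose that $\dim U=\binom{m-1}{\le r}$. For $\mathbf b\neq\mathbf 0$, let $S_{\mathbf b}=\{\mathbf x:\sigma(\mathbf x)=\mathbf x+\mathbf b\}$. After a linear change of variables, $S=S_{\mathbf e_0}$ is nonempty. We show that $S=\mathbb F_2^m$. Let $E_l$ be the space of polynomials of degree at most $l$ in $x_1,\dots,x_{m-1}$.

Take $\lambda=\sum_tc_tx_t$ with $c_t\in\mathbb K$ linearly independent over $\mathbb F_2$. Then $X=E_r+\lambda E_{r-1}$. The function $\lambda^2=\sum_tc_t^2x_t$ is again linear, so
$$X+\lambda X\subseteq E_r+\lambda E_r .$$
The right-hand side has dimension at most $2\dim U$. Since $\lambda$ takes different values on each pair, $U+\lambda U$ has dimension exactly $2\dim U$. Therefore $U+\lambda U=X+\lambda X$.

Every $f\in X$ can thus be written as $g+\lambda g'$ with $g,g'\in U$. Both $g'$ and $\lambda g'=f+g$ lie in $X$, and $g'=(f+f\circ\sigma)/(\lambda+\lambda\circ\sigma)$. Clearing denominators, we obtain for $\mu\in\{1,\lambda\}$
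$$\sum_{\mathbf b\ne\mathbf 0}\Big(\prod_{\mathbf b'\ne\mathbf 0,\mathbf b}\lambda(\mathbf b')\Big)\,\mu\,\mathbf 1_{S_{\mathbf b}}D_{\mathbf b}f\in X .\tag{5}$$
For fixed $f$, this is a system of polynomial equations in $c_0,\dots,c_{m-1}$. It holds whenever $\prod_{\mathbf b\ne\mathbf 0}\lambda(\mathbf b)\ne0$, so it holds identically.

Set $c_0=0$ and keep $c_1,\dots,c_{m-1}$ independent over $\mathbb F_2$. Only the term $\mathbf b=\mathbf e_0$ remains in (5), and its scalar factor is nonzero. These forms $\lambda$ span all linear forms in $x_1,\dots,x_{m-1}$, and $D_{\mathbf e_0}f$ ranges over $E_{r-1}$. As $r\ge1$, we conclude that $\mathbf 1_SE_r\subseteq X$. The function $\mathbf 1_S$ does not depend on $x_0$, so in fact $\mathbf 1_SE_r\subseteq E_r$.

Multiplying by $E_{m-2-r}$ gives $\mathbf 1_SE_{m-2}\subseteq E_{m-2}$. On $\mathbb F_2^{m-1}$, the space $E_{m-2}$ consists of the functions whose values sum to zero. If $\mathbf 1_S$ were not constant, a word of weight two with exactly one point in $S$ would contradict this inclusion. So $\sigma$ is a translation, which proves the first assertion.

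For the second, suppose that $\sigma$ is the translation by $\mathbf b$. Then $\pi$ induces an ordering $\pi'$ of $\mathbb F_2^m/\{\mathbf 0,\mathbf b\}$, and $\pi$ is a coset ordering exactly when $\pi'$ is. By (1), equality holds in (2) for all $j$ exactly when it does so under $\pi'$ for both $\mathrm{RM}(r,m-1)$ and $\mathrm{RM}(r-1,m-1)$.

Induction on $m$ now shows that coset orderings give equality, for every $r$. For the converse, note that every ordering of $\mathbb F_2^2$ is a coset ordering, which settles $m=3$. If $m\ge4$, one of $r-1$ and $r$ lies between $1$ and $m-3$, and the induction hypothesis applies to $\pi'$. ∎

## IV. Larger kernels and affine-invariant codes

We now allow any transform $\mathbf T=\mathbf F\otimes\mathbf G$. Here the *kernel* $\mathbf F$ is an invertible $2^s\times2^s$ matrix with $1\le s<m$, and $\mathbf G$ is any invertible matrix of size $2^{m-s}$. Arıkan's transform has this form for every $s$.

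**Definition 3.** A space of words is *$\ell$-local* if it is a direct sum $\bigoplus_BV_B$, where $B$ runs over a partition of the coordinates into blocks of size at most $\ell$, and $V_B$ is supported on $B$.

If $2^{m-s}$ divides $i$, then $V_{n-i}$ is $2^s$-local under every ordering. The bounds below use only this property, so they also allow a different kernel on each block.

For an affine-invariant code with exponent set $\Delta$, let
$$\beta=|\{d\in\Delta:\ d_t=0,\ d+2^t\notin\Delta\}| .$$
By rotation invariance, this number is the same for all $t\in[m]$.

**Proposition 4.** *If $\mathcal C$ is affine-invariant and $V$ is $2^s$-local, then*
$$\dim(\mathcal C\cap V)\le R\dim V+(s+2)\beta .\tag{6}$$
*Moreover, $\beta\le n/(2\sqrt m)$. For eBCH codes, $\beta\le n(\log_2m+2)/m$.*

Consequently, for every ordering and every kernel of size $2^s$,
$$k_\pi(i)\ge Ri-(s+2)\beta\qquad\text{whenever }2^{m-s}\mid i.\tag{7}$$
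Since the profile is nondecreasing, (7) holds for all $i$ after subtracting a further $n2^{-s}$. The error term in (7) is $o(n)$ when $s=o(\sqrt m)$, and for eBCH codes when $s=o(m/\log m)$.

For RM codes we can identify an asymptotically best kernel. Let $H_j$ consist of $j$ elements of $[2^s]$ of smallest weight.

**Proposition 5.** *If $V$ is $2^s$-local and $\dim V=j2^{m-s}$, then*
$$\dim\big(\mathrm{RM}(r,m)\cap V\big)\le\sum_{a\in H_j}\binom{m-s}{\le r-\operatorname{wt}(a)}+\binom{m-1}r .\tag{8}$$
*In the standard order, with $\mathbf F$ formed by sorting the rows of $\mathbf A_s$ by increasing degree, the intersection with $V_{j2^{m-s}}$ has dimension equal to the sum in (8).*

The last term of (8) is $O(n/\sqrt m)$. The sorted kernel is the Reed-Muller transform studied in [18]. When $H_j$ is a Hamming ball, the space $V_{j2^{m-s}}$ it defines is one of the optimal partially symmetric codes of [1].

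**Corollary 2.** *Consider RM codes with $m\to\infty$ and rates tending to $R\in(0,1)$. Let $s/m\to\theta\in[0,1)$ and $i/n\to\alpha\in(0,1)$, with $2^{m-s}\mid i$. Then*
$$\min_{\pi,\mathbf F,\mathbf G}\frac{k_\pi(i)}n\ \longrightarrow\ \Pr\big[Z_1\le\xi_R,\ Z_2>\xi_{1-\alpha}\big].$$
*Here $Z_1,Z_2$ are jointly Gaussian standard variables with correlation $\sqrt\theta$, and $\xi_u$ is the standard normal quantile of $u$.*

*Proof.* Let $d$ be uniform on $[n]$, let $a=d\bmod2^s$, and let $j=2^s(1-i/n)$. By Proposition 5, the minimum equals $\Pr[\operatorname{wt}(d)\le r,\ a\notin H_j]+o(1)$. For $\theta>0$, apply the central limit theorem to $(\operatorname{wt}(d),\operatorname{wt}(a))$, whose correlation is $\sqrt{s/m}$. For $\theta=0$, we have $\operatorname{wt}(a)-s/2=o(\sqrt m)$ in probability, so the two events are asymptotically independent. ∎

The limit is $R\alpha$ for $\theta=0$ and is strictly smaller for $\theta>0$. At $R=\alpha=1/2$ it equals $\frac1{2\pi}\arccos\sqrt\theta$, which is a fraction $\frac1\pi\arccos\sqrt\theta$ of the information bits.

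**Corollary 3.** *Fix $R_0>0$ and a BMS channel with $I(W)<1$. There is an $\varepsilon>0$ such that the following holds for all large $m$. Let an affine-invariant code of rate at least $R_0$ be decoded by $P$ SCL decoders with transform $\mathbf A_m$, list size $L$ and arbitrary orderings fixed in advance. Then a uniformly chosen codeword appears in some final list with probability at most $P\sqrt L\,2^{-\varepsilon n}$.*

*Proof.* Choose $\ell=2^s$ with $\log_2(1+\eta^\ell)\le R_0/4$, and put $i=n/\ell$. By (1), $V_{n-i}^\perp$ is a direct sum of $i$ repetition codes of length $\ell$. The sum in Proposition 1 is therefore $(1+\eta^\ell)^i\le2^{R_0i/4}$. For large $m$, (7) gives $k_\pi(i)\ge3R_0i/4$ for all $\pi$. Proposition 1 and a union bound give the claim with $\varepsilon=R_0/(4\ell)$. ∎

### A. Intersections with local spaces

An *information set* of a space of words is a set of coordinates to which the space restricts isomorphically. The next proof uses the minimum-norm point of a matroid base polytope, following Fujishige [19].

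**Lemma 2.** *Let $V$ be $\ell$-local. Let $X$ and $X'$ be spaces of words over $\mathbb K$, where $X'$ is translation invariant and $pX\subseteq X'$ for all $p\in\mathbb K[z]$ of degree less than $\ell$. Then*
$$\dim(X\cap V)\le\frac{\dim X'}n\,\dim V .$$

*Proof.* For a space $Y$, let $Y[S]$ be the subspace of words supported in $S$. If $J$ is an information set of $X'$, then so is each translate $J+c$, and $\dim X'[S]\le|S\cap(J+c)|$. Averaging over $c$ gives
$$\dim X'[S]\le|S|\dim X'/n.\tag{9}$$

Let $w$ be the point of least Euclidean norm in the convex hull of the indicator vectors of the information sets of $V$. It is the projection of the origin onto the affine hull of a face, so it is rational. Hence $w=\frac1M\sum_{l=1}^M\mathbf 1_{I_l}$ for some information sets $I_l$, not necessarily distinct.

Minimality gives $w\cdot\mathbf 1_I\ge w\cdot w$ for every information set $I$, so equality holds for each $I_l$. It follows that, on $V$, each coordinate $c$ is a linear combination of the coordinates $c'\in I_l$ with $w(c')\le w(c)$. Otherwise, exchanging some $c'$ for $c$ would decrease $w\cdot\mathbf 1_{I_l}$.

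Put $S_a=\{c:w(c)\ge a/M\}$ and $T_a=S_a\setminus S_{a+1}$. For $0\le a\le M$, let $Y_a$ be the restriction of $Y[S_a]$ to $T_a$, so that
$$\dim Y_a=\dim Y[S_a]-\dim Y[S_{a+1}].$$
Within this proof, subscripts on spaces always have this meaning. By the previous paragraph, an element of $V_a$ that vanishes on $I_l\cap T_a$ is zero. Also, $V_a$ is a direct sum over the blocks of $V$.

Let $\mathbf P(z)$ be an $a\times M$ matrix of polynomials of degree less than $\ell$, and consider the map
$$V_a^M\to(\mathbb K^{T_a})^a,\qquad\mathbf f\mapsto\mathbf P\mathbf f .$$
It acts separately on each block. Every $c\in T_a$ lies in exactly $a$ of the sets $I_l$. On one given block, interpolation lets $\mathbf P(c)$ select the $a$ entries $f_l(c)$ with $c\in I_l$, and the map is then injective on that block. So for each block, some minor certifying injectivity is a nonzero polynomial in the coefficients of $\mathbf P$. Hence one choice of $\mathbf P$ is injective on all blocks.

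This map sends $(X\cap V)_a^M$ into $(X'_a)^a$, and so $M\dim(X\cap V)_a\le a\dim X'_a$. Summing over $a$ and using (9),
$$\dim(X\cap V)\le\frac1M\sum_{a=1}^M\dim X'[S_a]\le\frac{\dim X'}n\sum_cw(c)=\frac{\dim X'}n\dim V.\qquad∎$$

Applied directly to $\mathcal C$, Lemma 2 is useful only for smaller blocks. To reach the stated range, we first process the $s$ lowest digits of the exponents one at a time. Define
$$\kappa_a=|\{d\in\Delta:d\equiv a\ (\mathrm{mod}\ 2^s)\}|,\qquad
\gamma_t=|\{d\in\Delta:d_t=1,\ d+2^t\in[n]\setminus\Delta\}| .$$

**Lemma 3.** *If $\mathcal C$ is affine-invariant and $V$ is $2^s$-local, there are $\rho_a\in[0,1]$, $a\in[2^s]$, with average $\dim V/n$, such that*
$$\dim(\mathcal C\cap V)\le\sum_{a\in[2^s]}\rho_a\kappa_a+\beta+\gamma_s+\frac12\sum_{t<s}\gamma_t .\tag{10}$$

*Proof.* For $t\le s$ and $a\in[2^t]$, define
$$\Delta_{t,a}=\{d\in[n]:2^t\lfloor d/2^t\rfloor+a\in\Delta\},\qquad X_{t,a}=\langle\Delta_{t,a}\rangle .$$
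Each $\Delta_{t,a}$ is a down-set in which the $t$ lowest digits are free. Unless it equals $[n]$, all its elements are therefore smaller than $n-2^t$, and multiplication by $z^{2^t}$ simply shifts its exponents.

Fix $t<s$. For a space $Y$, put
$$Y^+=Y+z^{2^t}Y,\qquad Y^-=\{f\in Y:z^{2^t}f\in Y\}.$$
The map $(f,g)\mapsto f+z^{2^t}g$ on $Y^2$ has image $Y^+$ and kernel isomorphic to $Y^-$. Thus
$$\dim Y^++\dim Y^-=2\dim Y.\tag{11}$$
Both operations preserve inclusions and $2^s$-locality. Starting from $V_{0,0}=V$, define $V_{t+1,a}=V_{t,a}^+$ and $V_{t+1,a+2^t}=V_{t,a}^-$.

Let $e_{t,a}$ count the $d\in\Delta_{t,a}$ with $d_t=1$ and $d+2^t\in[n]\setminus\Delta_{t,a}$. Its average over $a$ is $\gamma_t$. We need two observations, both trivial when $\Delta_{t,a}=[n]$.

- The set $\Delta_{t+1,a}$ contains $\Delta_{t,a}$. It also contains $d+2^t$ for every $d\in\Delta_{t,a}$ with $d_t=0$. So at most $e_{t,a}$ exponents of $X_{t,a}^+$ lie outside $\Delta_{t+1,a}$.
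- If $d$ and $d+2^t$ both lie in $\Delta_{t,a}$, then so does the integer obtained from $d$ by setting digit $t$ to 1. So $X_{t,a}^-\subseteq X_{t+1,a+2^t}$.

Applying (11) to $Y=X_{t,a}\cap V_{t,a}$ now gives
$$2\dim(X_{t,a}\cap V_{t,a})\le\dim(X_{t+1,a}\cap V_{t+1,a})+\dim(X_{t+1,a+2^t}\cap V_{t+1,a+2^t})+e_{t,a}.$$
We average over $a$ and iterate from $X_{0,0}=\mathcal C$ to obtain
$$\dim(\mathcal C\cap V)\le2^{-s}\sum_a\dim(X_{s,a}\cap V_{s,a})+\frac12\sum_{t<s}\gamma_t .\tag{12}$$

Put $\rho_a=\dim V_{s,a}/n$. By (11), these numbers have average $\dim V/n$. The space $X'_{s,a}=X_{s,a}+z^{2^s}X_{s,a}$ is translation invariant, because $(z+c)^{2^s}=z^{2^s}+c^{2^s}$. It contains $pX_{s,a}$ whenever $\deg p<2^s$, because the $s$ lowest digits in $\Delta_{s,a}$ are free.

Write $\dim X'_{s,a}=2^s\kappa_a+e'_a$. Then $e'_a$ counts the $d\in\Delta_{s,a}$ with $d+2^s\in[n]\setminus\Delta_{s,a}$, and its average is $\beta+\gamma_s$. By Lemma 2,
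$$\dim(X_{s,a}\cap V_{s,a})\le2^s\rho_a\kappa_a+e'_a .$$
Substituting into (12) proves (10). ∎

### B. Proof of Proposition 4

We first show that $\gamma_t\le\beta$. Let $d$ be counted by $\gamma_t$, and let $l>t$ be the position of its first zero digit above $t$. Overwrite the digits $t,\dots,l-1$ of $d$ in all $2^{l-t}$ ways. Each resulting $d'$ lies in $\Delta$. On the other hand, $d'+2^l$ dominates $d+2^t$ digitwise, so it lies outside $\Delta$. Thus $d'$ is counted by $\beta$ at digit $l$. The pair $(d',l)$ determines $d$, so
$$\gamma_t\le\sum_{l>t}2^{t-l}\beta\le\beta .$$

Next, let $\bar\kappa=k/2^s$. Since $\Delta$ is a down-set, $\sum_a|\kappa_a-\kappa_{a\oplus2^t}|=2\beta$ for each $t<s$, where $\oplus$ is digitwise addition modulo 2. The triangle inequality gives $\sum_a|\kappa_a-\kappa_{a\oplus c}|\le2\beta\operatorname{wt}(c)$ for all $c\in[2^s]$. Averaging over $c$, we get $\sum_a|\kappa_a-\bar\kappa|\le s\beta$. Hence
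$$\sum_a\rho_a\kappa_a\le\bar\kappa\sum_a\rho_a+\frac12\sum_a|\kappa_a-\bar\kappa|\le R\dim V+\frac{s\beta}2 .$$
Together with (10), these two estimates prove (6).

It remains to bound $\beta$. For each $t$, it equals the number of elements of $\Delta$ with $d_t=0$ minus the number with $d_t=1$. Therefore
$$m\beta=\sum_{d\in\Delta}\big(m-2\operatorname{wt}(d)\big)\le\frac12\sum_{d\in[n]}\big|m-2\operatorname{wt}(d)\big|\le\frac{n\sqrt m}2 .$$

For an eBCH code, $m\beta$ counts the pairs $(e,t)$ with $e\notin\Delta$, $e_t=1$ and $e-2^t\in\Delta$. For each $e\notin\Delta$, fix a rotation taking it to some $e'\ge n-\delta$. If this rotation takes position $t$ to $t'$, then $e'-2^{t'}<n-\delta$.

Let $g=\lceil\log_2m\rceil$. At most $ng$ pairs have $t'\ge m-g$. For each $t'<m-g$ there are at most $2^{t'}$ possible values of $e'$, and each $(e',t')$ comes from at most $m$ pairs. These contribute at most $m2^{m-g}\le n$ further pairs. So $m\beta\le n(g+1)\le n(\log_2m+2)$. ∎

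### C. Proof of Proposition 5

For $\mathrm{RM}(r,m)$ we have $\beta=\binom{m-1}r$. If $d_t=1$, then $\operatorname{wt}(d+2^t)\le\operatorname{wt}(d)$, so every $\gamma_t$ is zero. The numbers $\kappa_a=\binom{m-s}{\le r-\operatorname{wt}(a)}$ do not increase with $\operatorname{wt}(a)$. Under the constraints $0\le\rho_a\le1$ and $\sum_a\rho_a=j$, the sum $\sum_a\rho_a\kappa_a$ is therefore largest when $\rho$ is the indicator of $H_j$. Now (8) follows from (10).

For the sorted kernel in the standard order, $V_{j2^{m-s}}$ is spanned by the monomials $x^v$ with $\lfloor v/2^{m-s}\rfloor\in H_j$, where ties in $H_j$ are resolved as in the sorting. Counting those of degree at most $r$ gives the sum in (8). ∎

## V. Discussion

Proposition 2 concerns the rate profile. It does not say that the standard order minimizes the SC error probability on every channel, because the synthetic channels do not improve monotonically along the schedule. Corollary 1 does separate coset orderings from all others by their guaranteed erasure correction. We do not know whether the standard order always minimizes the sum of Bhattacharyya parameters over the information positions, which is the objective used in [6], [7].

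Ivanov and Urbanke conjectured that permutation decoding loses its efficiency for long codes. Corollary 3 confirms this for affine-invariant codes of rate bounded away from zero with SC or SCL component decoders, even when the permutations are not automorphisms. It also covers a decoder that looks at the channel output and then selects from a fixed family of $2^{o(n)}$ orderings. It does not cover an unrestricted adaptive choice, and its constants are too weak to discourage searching at short lengths.

We do not know whether the ranges of $s$ in Proposition 4 can be extended to $o(m)$. Our proofs also depend on the description of the code by its exponents. Whether double transitivity alone implies $k_\pi(n/2)\ge k/2-o(n)$ for every ordering is left open.

## VI. Conclusion

We asked whether reordering the coordinates can remove the obstacle that symmetry poses to polar-like decoding. For some fully symmetric codes it can, but for affine-invariant codes of rate bounded away from zero under Arıkan's transform it cannot. For Reed-Muller codes, the standard order already gives the smallest profile under this transform at every step. At a fixed rate, lowering the share of information bits in the first half of the schedule below one half by a constant requires a kernel of size $n^{\Omega(1)}$.

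## References

[1] K. Ivanov and R. Urbanke, "On the efficiency of polar-like decoding for symmetric codes," arXiv:2104.06084, 2021.

[2] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 7, 2009.

[3] I. Dumer and K. Shabunov, "Soft-decision decoding of Reed-Muller codes: Recursive lists," *IEEE Trans. Inf. Theory*, vol. 52, no. 3, 2006.

[4] I. Tal and A. Vardy, "List decoding of polar codes," *IEEE Trans. Inf. Theory*, vol. 61, no. 5, 2015.

[5] P. Trifonov and V. Miloslavskaya, "Polar subcodes," *IEEE J. Sel. Areas Commun.*, vol. 34, no. 2, 2016.

[6] C.-Y. Lin, Y.-C. Huang, S.-L. Shieh, and P.-N. Chen, "Transformation of binary linear block codes to polar codes with dynamic frozen," *IEEE Open J. Commun. Soc.*, vol. 1, 2020.

[7] C.-Y. Lin, Y.-C. Huang, S.-L. Shieh, and P.-N. Chen, "Toward universal decoding of binary linear block codes via enhanced polar transformations," arXiv:2501.07279, 2025.

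[8] X. Ye, J. Lin, J. Huang, L. Chen, and C.-A. Zhao, "Successive cancellation list decoding of extended Reed-Solomon codes," arXiv:2601.22482, 2026.

[9] T. Kasami, T. Takata, T. Fujiwara, and S. Lin, "On the optimum bit orders with respect to the state complexity of trellis diagrams for binary linear codes," *IEEE Trans. Inf. Theory*, vol. 39, no. 1, 1993.

[10] V. K. Wei, "Generalized Hamming weights for linear codes," *IEEE Trans. Inf. Theory*, vol. 37, no. 5, 1991.

[11] R. Pellikaan, "On decoding by error location and dependent sets of error positions," *Discrete Math.*, vol. 106/107, 1992.

[12] G. Reeves and H. D. Pfister, "Reed-Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inf. Theory*, vol. 70, no. 2, 2024.

[13] M. Bardet, V. Dragoi, A. Otmani, and J.-P. Tillich, "Algebraic properties of polar codes from a new polynomial formalism," in *Proc. IEEE ISIT*, 2016.

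[14] T. Kasami, S. Lin, and W. W. Peterson, "Some results on cyclic codes which are invariant under the affine group and their applications," *Inform. Control*, vol. 11, 1967.

[15] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[16] S. Arimoto, "On the converse to the coding theorem for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 19, no. 3, 1973.

[17] M. C. Coşkun and H. D. Pfister, "An information-theoretic perspective on successive cancellation list decoding and polar code design," arXiv:2103.16680, 2021.

[18] E. Abbe and M. Ye, "Reed-Muller codes polarize," in *Proc. IEEE FOCS*, 2019.

[19] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, no. 2, 1980.
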